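# THE DIMENSION OF RECURSIVE ESTIMATORS FOR FINITE CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Borkar's recursive self-tuning scheme estimates a scalar parameter with a single real variable, provided a common Lyapunov function exists. We ask how many variables a stochastic approximation needs without that hypothesis. The chain has $d$ states and $r$ actions, and $N=d(r-1)$. The estimator is not told the strategy, and must be consistent under every stationary strategy with a prescribed amount of exploration. If it is also to have a linearly stable limit with positive probability, the worst case over smooth identifiable models with nonzero Fisher information is $\sqrt{2N}+O(1)$ variables. The upper bound uses dither and random restarts. If the associated o.d.e. is to have true equilibria and no false ones, the worst case lies between $N$ and $2N+3$.

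## 1. Introduction

Borkar [5] turned the self-tuning control of Mandl [13] into a fully recursive scheme, in which the parameter is estimated by stochastic gradient ascent on the log-likelihood. The estimator keeps as many real variables as there are parameters. It does not need to know the strategy, and uses only that every action is tried with probability bounded below. Such strategies are called *thick*. Consistency is derived from an identifiability condition (A1) and a much stronger condition (A2): the gradient flows of all thick stationary strategies must share a Lyapunov function.

Without (A2) the likelihood may have false local maxima, so the recursion has to be changed. One could use other estimating equations or matrix gains, or carry auxiliary variables. Tabulating all the transition probabilities always works, but gives up the economy of a parametric model. Our subject is how much of that economy can be kept.

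Let there be $d$ states and $r$ actions. Then $N=d(r-1)$ is the dimension of the set of stationary randomized strategies. Let $k_0$ be the least positive integer with $k_0(k_0+3)/2\ge N$, so that $k_0=\sqrt{2N}+O(1)$. We construct a smooth identifiable model, with one scalar parameter and nonzero Fisher information, that has the following two properties.

* Consider any stochastic approximation with fewer than $k_0$ variables that is not told the strategy and has a linearly stable limit with positive probability. For some parameter value and some thick stationary strategy, its estimate converges to a wrong value with positive probability (Theorem 3.1).
* Suppose that, under every thick stationary strategy, the associated o.d.e. has an equilibrium and all its equilibria give the true parameter. Then there are at least $N$ variables, as many as in a table of the unknown entries (Theorem 3.2).

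The first bound is sharp to within three variables. With dither and random restarts, $k_0+3$ variables suffice under thick stationary strategies for every smooth identifiable scalar model with nonzero Fisher information (Theorem 4.1). The second is sharp to within a factor of about two (Theorem 4.2).

The square root arises as follows. The location of an equilibrium in $\mathbb R^k$ tests only $k$ linear functionals of the occupation measure. Its stability can test about $k^2/2$ more, and no more than that. A small estimator cannot avoid false equilibria, but it can make them unstable.

The closest earlier work known to us concerns equations rather than dynamics. Domínguez and Lobato [9] showed by example that finitely many unconditional moment conditions may fail to identify a parameter defined by conditional ones. Sontag [17] proved that $2m+1$ generic experiments identify $m$ parameters in analytic systems, and that this is optimal. Frongillo and Kash [11] study the number of linear conditions needed to identify a statistic. Bounds on memory counted in bits, surveyed in [2], concern a different resource. A count of symmetric matrices similar to ours governs low rank methods for semidefinite programs [7], [18]. Testing whether a root of the likelihood equation is the global maximum was studied in [12], [3]. Our test is a stochastic power iteration in the manner of [14], and relies on the principle that noise repels a recursion from unstable points [15].

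Section 2 defines the class of estimators. Section 3 gives the example and the lower bounds, and Section 4 the upper bounds. An appendix proves the standard facts on stochastic approximation in the form in which we use them.

## 2. Preliminaries

Let $S=\{1,\dots,d\}$ and $D=\{1,\dots,r\}$ be the state and action sets, with $d,r\ge2$, and put $N=d(r-1)$. Let $A\subset\mathbb R^m$ be compact and convex with nonempty interior. A *model* is a family of transition probabilities $p(i,j,u,\theta)$, of class $C^1$ in a neighbourhood of $A$. We assume that the set
$$E=\{(i,j,u):p(i,j,u,\theta)>0\}$$
does not depend on $\theta$, and that the chain is irreducible under every stationary randomized strategy (SRS). As in [5], we also assume:

(A1) The map $\theta\mapsto p(\cdot,\theta)$ is injective on $A$.

The model is *regular* if this map is $C^\infty$ and has injective differential on $A$. The second condition says that the Fisher information is nonsingular when all actions are used.

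Write $X_n,U_n$ for the state and action at time $n$, with $X_0$ fixed, and put $Y_n=(X_n,X_{n+1},U_n)\in E$. The true parameter is $\theta_0$. Fix $a\in(0,1)$. A strategy is *thick* if every action always has conditional probability at least $a/r$ given the past. For an SRS $\Phi=(\phi_i)$ with invariant law $\pi^\theta[\Phi]$, put
$$\mu[\theta,\Phi](i,j,u)=\pi^\theta[\Phi](i)\,\phi_i(u)\,p(i,j,u,\theta).$$
This is Lipschitz in $(\theta,\Phi)$. Let $\mu$ be a probability vector on $E$, with marginals $w(i,u)$ and $\pi(i)$. It equals $\mu[\theta,\Phi]$ for some thick SRS $\Phi$ if and only if
$$\mu(i,j,u)=w(i,u)p(i,j,u,\theta),\qquad w(i,u)\ge\frac ar\pi(i),\qquad \pi(j)=\sum_{i,u}\mu(i,j,u).\tag{2.1}$$

Fix decreasing step sizes $a(n)\in(0,1)$ with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. An *estimator of dimension $k$* consists of an open set $O\subset\mathbb R^k$, $C^1$ maps $H(\cdot,y):O\to\mathbb R^k$ for $y\in E$, a continuous map $g:\mathbb R^k\to\mathbb R^m$, an initial point $z_0$, and the recursion
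$$z_{n+1}=z_n+a(n)\,[H(z_n,Y_n)+\zeta_n].\tag{2.2}$$
The *dither* $\{\zeta_n\}$ is a bounded i.i.d. sequence with mean zero, independent of the chain, and may vanish. Formula (2.2) is used whenever both $z_n$ and its right side lie in $O$. Otherwise a *restart* occurs: $z_{n+1}$ is then any prescribed function of the past observations and dither and of independent random variables. The estimate is $g(z_n)$. These data may depend on the model and on $a$, but not on $\theta_0$ or the strategy.

For $\mu\in\mathbb R^E$ put $h_\mu(z)=\sum_y\mu(y)H(z,y)$. The o.d.e. associated with $(\theta_0,\Phi)$ is $\dot z=h(z)$, where $h=h_{\mu[\theta_0,\Phi]}$. A zero $z^*\in O$ of $h$ is *linearly stable* if all eigenvalues of the Jacobian $h'(z^*)$ have negative real part. We call the estimator

* *consistent* if $g(z_n)\to\theta_0$ a.s. for every $\theta_0\in A$ and every thick SRS;
* *nondegenerate* if, for every interior $\theta_0$ and every thick SRS, $z_n$ converges with positive probability to a linearly stable zero of $h$;
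* *trap-free* if, for every interior $\theta_0$ and every thick SRS, $h$ has a zero and $g=\theta_0$ at all its zeros.

Linear stability is the usual hypothesis in central limit theorems for stochastic approximation [1]. Some requirement of this kind is necessary, since the restart rule is unrestricted. For a regular model satisfying the hypotheses of [5], the estimator given there has all three properties, with $k=m$ and $O$ the interior of $A$. The class also includes projected recursions, and recursions that adapt a gain matrix or nuisance parameters on the same time scale.

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.

## 3. Lower bounds

We seek a model in which no $N-1$ linear functionals of the occupation measure separate the parameter value $0$ from all the others. The model has to be fixed before the functionals, whose coefficients may be of very different sizes. The first two lemmas supply the required uniformity.

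Fix $\rho\in(0,1/4)$. For $b_i,c_i\in\mathbb R^{N-1}$, $1\le i\le N$, and $\delta\in\mathbb R^N$, consider the equation
$$\sum_{i=1}^N[\eta_ic_i+(1+\eta_i)\delta_ib_i]=0\tag{3.1}$$
in the unknown $\eta\in\mathbb R^N$. Later, $\delta$ will be a change of transition probabilities and $\eta$ a change of strategy that conceals it.

Put $\beta=1-1/(2N)$. Let $\mathcal K$ be the compact set of systems $(b_i,c_i)$ such that
$$\sum_i(b_ib_i^T+c_ic_i^T)=I$$
and, for each $i$, either $b_i=0$ or $\lambda_i:=|b_i|^2+|c_i|^2\le\beta$.

LEMMA 3.1. *For each system in $\mathcal K$, equation* (3.1) *has solutions $(\eta,\delta)$ arbitrarily near the origin for which every $\delta_i$ is nonzero and the vectors $c_i+\delta_ib_i$ span $\mathbb R^{N-1}$.*

Proof. The matrix with columns $c_1,\dots,c_N,b_1,\dots,b_N$ has orthonormal rows. Hence each column has norm at most $1$, and a column of norm $1$ is orthogonal to all the others. Thus $\lambda_i\le1$ for all $i$ and $\sum\lambda_i=N-1$. If $\lambda_i=1$, then $b_i=0$ and $|c_i|=1$. Let
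$$L=\Big\{(\eta,y):\sum_i(\eta_ic_i+y_ib_i)=0\Big\}$$
be the kernel of the matrix. The coordinate vector belonging to $y_i$ has a projection on the row space of norm $|b_i|<1$. So no $y_i$ vanishes identically on $L$.

We next find a point of $L$ at which the vectors $(1+\eta_i)c_i+y_ib_i$ span. Take an index $l$ with $\lambda_l<1$; at least one exists. Let $J$ be a set of indices not containing $l$, and let $\Pi$ be the orthogonal projection on the span of $\{b_i,c_i:i\in J\}$. Then
$$\operatorname{rank}\Pi=\sum_i(|\Pi b_i|^2+|\Pi c_i|^2)\ge\sum_{i\in J}\lambda_i=N-1-\sum_{i\notin J}\lambda_i>|J|-1.$$
Rado's theorem [16] states that a finite family of finite sets of vectors has linearly independent representatives if, for every $j$, any $j$ of the sets together span at least $j$ dimensions. So we obtain a basis by choosing one of $b_i,c_i$ for each $i\ne l$. Consequently $\det(c_i+x_ib_i)_{i\ne l}$ is a nonzero polynomial in $x$.

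Choose $x$ at which these polynomials are nonzero for all $l$ with $\lambda_l<1$. The solutions $w$ of
$$\sum_iw_i(c_i+x_ib_i)=\sum_ic_i$$
form a line. If $\lambda_l<1$, then $w_l$ is nonconstant on this line. If $\lambda_l=1$, the inner product with $c_l$ gives $w_l=1$. Hence some solution has no zero entry, and $\eta_i=w_i-1$, $y_i=w_ix_i$ is the desired point.

It follows that, outside a proper algebraic subset of $L$, the vectors span and every $y_i$ is nonzero. Take such a point near the origin and put $\delta_i=y_i/(1+\eta_i)$. ∎

The rescaling in the next proof is a variant of the isotropic normalization used by Forster [10].

LEMMA 3.2. *There are $\tau\in(0,1)$ and $\varepsilon_0>0$, depending only on $N$ and $\rho$, with the following property. For every system $(b_i,c_i)$ whose $c_i$ span $\mathbb R^{N-1}$, there is $\delta^0$ with $\varepsilon_0\le|\delta^0|\le\rho$ such that* (3.1) *has a solution with $|\eta|\le\rho$ whenever*
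$$|\delta_i-\delta_i^0|\le\tau|\delta_i^0|,\qquad 1\le i\le N.\tag{3.2}$$

Proof. First take a system in $\mathcal K$. Let $(\eta^*,x^*)$ be a solution given by Lemma 3.1, with $|\eta^*|,|x^*|<\rho$. Equation (3.1) can be written as
$$\sum_i\eta_i(c_i+\delta_ib_i)=-\sum_i\delta_ib_i,$$
and at $\delta=x^*$ its matrix is surjective. It therefore has a solution with $|\eta|<\rho$ for all nearby systems and all $\delta$ near $x^*$. Cover $\mathcal K$ by finitely many such neighbourhoods of systems. The finitely many vectors $x^*$ have no zero entries. We thus get $\tau$ and $\varepsilon_0$ for which the assertion holds throughout $\mathcal K$, with $\delta^0=x^*$ and $\min_i|x_i^*|\ge\varepsilon_0$.

Now take a general system. For $t\in[0,1]^N$ put
$$M(t)=\sum_i(c_ic_i^T+t_i^2b_ib_i^T),\qquad \lambda_i(t)=c_i^TM(t)^{-1}c_i+t_i^2b_i^TM(t)^{-1}b_i.$$
The $\lambda_i(t)$ are continuous and sum to $N-1$. By Brouwer's theorem the map
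$$t\mapsto\big(\min\{1,\max\{0,\,t_i+\beta-\lambda_i(t)\}\}\big)_{i\le N}$$
has a fixed point $t$. At this point $\lambda_i(t)>\beta$ implies $t_i=0$, and $\lambda_i(t)<\beta$ implies $t_i=1$. Since $N\beta>N-1$, some $t_i$ equals $1$.

The system $(t_iM(t)^{-1/2}b_i,\ M(t)^{-1/2}c_i)$ lies in $\mathcal K$. Take its vector $x^*$ and put $\delta_i^0=t_ix_i^*$. Then $\varepsilon_0\le|\delta^0|\le\rho$. Every $\delta$ satisfying (3.2) has the form $\delta_i=t_ix_i$ with $|x_i-x_i^*|\le\tau|x_i^*|$. The solution $\eta$ of the rescaled equation at $x$ solves the original equation at $\delta$. ∎

Some entries of $\delta^0$ may be extremely small, and (3.2) asks for relative accuracy in each of them. A single smooth curve can provide this.

LEMMA 3.3. *For each $\tau'>0$ there is a $C^\infty$ map $\omega$ from $\mathbb R$ to the unit sphere of $\mathbb R^N$, of period $1$ and constant near $0$, with the following property. For every unit vector $x$ there is $t$ such that $|\omega_i(t)-x_i|\le\tau'|x_i|$ for all $i$.*

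Proof. Let $\gamma=1/(1+\tau')$ and $\Gamma=\{0\}\cup\{\pm\gamma^l:l=0,1,\dots\}$. We first construct a compactly supported $C^\infty$ map $f:\mathbb R\to\mathbb R^{N-1}$ whose range contains $\Gamma^{N-1}$.

For nonzero $x\in\Gamma^{N-1}$, let $\gamma^{l(x)}$ be the least modulus of a nonzero entry. Define the parent $x'$ of $x$ by setting the entries of that modulus to zero. This gives a tree of finite depth with root $0$. At most $(2l+3)^N$ points have $l(x)=l$, so the numbers $\ell_x=(l(x)+1)^{-N-2}$ are summable.

Assign to each $x\neq0$ an interval $I_x$ of length $3\sum_y\ell_y$, the sum being over $x$ and its descendants. Place the intervals of the children of $0$ consecutively. Divide each $I_x$, from left to right, into two pieces of length $\ell_x$, the intervals of the children of $x$, and a last piece of length $\ell_x$. Let $\chi_x$ be a smooth function that vanishes outside $I_x$, equals $1$ between the first and last pieces, and satisfies $|\chi_x^{(j)}|\le C_j\ell_x^{-j}$. Put
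$$f=\sum_{x\ne0}(x-x')\chi_x.$$
The series converges in every $C^j$ norm, because $\sum_l(2l+3)^N\gamma^l(l+1)^{j(N+2)}<\infty$. On the second piece of $I_x$ it telescopes to $x$.

Inserting an entry $\pm1$ into $f$ in each of the $N$ possible positions gives $2N$ loops in $\mathbb R^N\setminus\{0\}$, constant near their ends. Join them smoothly into one closed curve in this connected set, and normalize to obtain $\omega$.

Given a unit vector $x$, round the entries of $x/\max_i|x_i|$ towards zero to elements of $\Gamma$. The result lies on one of the loops. After normalization, each of its entries is the corresponding $x_i$ multiplied by a number in $[\gamma,1/\gamma]$. ∎

We now define the example. Take $\omega$ with $\tau'=\tau/3$, let $K=3/(\tau\varepsilon_0)$, and put
$$\delta(\theta)=\theta\,\omega(K\theta),\qquad \theta\in A=[-\theta_*,2\rho].$$
Here $\theta_*\in(0,\rho)$ is so small that $\omega(K\theta)$ is constant for $|\theta|\le\theta_*$. The curve is injective, since $|\delta(\theta)|=|\theta|$, and $\delta(-\theta)=-\delta(\theta)$ for $|\theta|\le\theta_*$. Its derivative never vanishes, since $\langle\delta'(\theta),\omega(K\theta)\rangle=1$.

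Index the $N$ coordinates by the pairs $(i,u)$ with $u<r$, and set $\delta_{ir}=0$. With $s=(1,-1,0,\dots,0)\in\mathbb R^d$, let
$$p(i,j,u,\theta)=\frac{1+s_j\delta_{iu}(\theta)}d.\tag{3.3}$$
This is a regular model with $m=1$, and all its transition probabilities are at least $1/(2d)$. Let $\Phi_0$ be the SRS that chooses actions uniformly.

LEMMA 3.4. *Let $\rho$ be sufficiently small in terms of $d,r,a$. For every linear map $\Lambda:\mathbb R^E\to\mathbb R^{N-1}$ there are $\theta_1\in[\varepsilon_0,4\rho/3]$ and a thick SRS $\Phi_1$ such that*
$$\Lambda\mu[\theta_1,\Phi_1]=\Lambda\mu[0,\Phi_0].$$

Proof. Given $\theta\in A$ and $|\eta|\le\rho$, put $y_{iu}=(1+\eta_{iu})\delta_{iu}(\theta)$ for $u<r$, and $y_{ir}=0$. Define
$$\pi(j)=\frac1d+\frac{s_j}{d^2r}\sum_{i,u}y_{iu},\qquad w(i,u)=\frac{1+\eta_{iu}}{dr}\quad(u<r),$$
$$w(i,r)=\pi(i)-\sum_{u<r}w(i,u),\qquad \mu(i,j,u)=\frac{w(i,u)}d+\frac{s_jy_{iu}}{d^2r}.$$
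The equalities in (2.1) hold. Since $a<1$ and $w(i,u)/\pi(i)=1/r+O(\rho)$, so does the inequality when $\rho$ is small. Thus $\mu=\mu[\theta,\Phi]$ for a thick SRS $\Phi$.

The vector $\mu$ is an affine function of $(\eta,y)$, equal to $\mu[0,\Phi_0]$ at the origin. Hence the equation $\Lambda\mu=\Lambda\mu[0,\Phi_0]$ has the form (3.1), with $\delta=\delta(\theta)$.

Suppose first that the $c_i$ span, and take $\delta^0$ from Lemma 3.2. As $\theta$ runs through $[|\delta^0|,|\delta^0|+1/K]$, the vector $\omega(K\theta)$ runs through a full period, while $\theta/|\delta^0|$ stays in $[1,1+\tau/3]$. Apply Lemma 3.3 to $\delta^0/|\delta^0|$. Since $(1+\tau/3)^2\le1+\tau$, some $\theta_1$ in this interval makes $\delta(\theta_1)$ satisfy (3.2). This gives the required $\eta$.

If the $c_i$ do not span, approximate them by vectors that do. Then pass to a limit of the resulting pairs $(\theta_1,\eta)$, which lie in a fixed compact set. ∎

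Fix such a $\rho$ for the next two theorems.

THEOREM 3.1. *For the model* (3.3), *every consistent nondegenerate estimator has dimension $k$ satisfying*
$$k(k+3)/2\ge N.$$
*More precisely, if a nondegenerate estimator violates this inequality, there are a true parameter $\theta_1\ge\varepsilon_0$ and a thick SRS under which $g(z_n)$ fails to converge to $\theta_1$ with positive probability, unless consistency already fails at $(0,\Phi_0)$.*

Proof. Let $k(k+3)/2<N$, and suppose that $g(z_n)\to0$ a.s. under $(0,\Phi_0)$. Write $h_0=h_{\mu[0,\Phi_0]}$. Its linearly stable zeros are isolated, hence countable. So for one of them, $z^*$, the event $z_n\to z^*$ has positive probability under $(0,\Phi_0)$. In particular $g(z^*)=0$.

By Lyapunov's theorem there is a positive definite matrix $Q$ with
$$Qh_0'(z^*)+h_0'(z^*)^TQ=-I.$$
Consider the linear map
$$\Lambda\mu=\big(h_\mu(z^*),\ Qh_\mu'(z^*)+h_\mu'(z^*)^TQ\big).$$
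Its second component is symmetric, so its rank is at most $k+k(k+1)/2\le N-1$. Lemma 3.4 gives $(\theta_1,\Phi_1)$ with $\Lambda\mu[\theta_1,\Phi_1]=(0,-I)$. Thus $z^*$ is a linearly stable zero under $(\theta_1,\Phi_1)$ as well.

Let $\mathcal U$ be the neighbourhood of $z^*$ that Lemma A.3 provides for $(\theta_1,\Phi_1)$. For large $n$, the event $z_n\in\mathcal U$ has positive probability under $(0,\Phi_0)$. The laws of $(Y_0,\dots,Y_{n-1})$ under the two pairs are equivalent, so this event also has positive probability under $(\theta_1,\Phi_1)$. By Lemma A.3, $z_n\to z^*$ with positive probability under $(\theta_1,\Phi_1)$. On that event $g(z_n)\to0\ne\theta_1$. ∎

THEOREM 3.2. *For the model* (3.3), *the least dimension of a trap-free estimator is exactly $N$.*

Proof. Suppose a trap-free estimator has $k<N$. Take a zero $z^*$ of $h_{\mu[0,\Phi_0]}$, so that $g(z^*)=0$. Lemma 3.4, applied to $\Lambda\mu=h_\mu(z^*)$, makes $z^*$ a zero under some $(\theta_1,\Phi_1)$ with $\theta_1\ne0$. This is a contradiction.

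Conversely, use one coordinate for each pair $(i,u)$ with $u<r$, and let
$$H_{iu}(z,Y_n)=I\{X_n=i,\ U_n=u\}\,\big(d\,I\{X_{n+1}=1\}-1-z_{iu}\big).$$
The only zero of $h$ is $\delta(\theta_0)$. Take for $g$ a continuous extension of $\delta^{-1}$. ∎

The example is not analytic. If one estimator is required to serve for all values of $a$, bounds of the same order hold for a polynomial model.

THEOREM 3.3. *There is a regular model with $m=1$, polynomial in $\theta$, with the following properties. An estimator that is trap-free for every $a>0$ has $k\ge N/2$. An estimator that is consistent and nondegenerate for every $a>0$ has $k(k+3)\ge N$.*

Proof. Use formula (3.3) with a polynomial embedding $\delta:[-1,1]\to(-1,1)^{S\times D}$ that has $\delta(0)=0$ and visits every point of $\{0,\pm\frac12\}^{S\times D}$ at an interior parameter value. One obtains it from a smooth such arc by $C^1$ approximation with interpolation. By the two preceding proofs, it suffices to prove the following for every linear $\Lambda:\mathbb R^E\to\mathbb R^n$ with $2n<N$: the equality of Lemma 3.4 holds for some interior $\theta_1\ne0$ and some $\Phi_1$ with all action probabilities positive.

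Write $\mu(i,j,u)=(w(i,u)+s_jy(i,u))/d$, where $y(i,u)=w(i,u)\delta_{iu}$, and write $\Lambda\mu=Cw+By$. The balance equations are
$$\sum_uw(i,u)=\frac1d\Big(1+s_i\sum y\Big).$$
Let $\mathcal W$ be the polytope of their nonnegative solutions for $y=0$. Let $L$ be the linear space parallel to $C\mathcal W$, and $l=\dim L$. The point $\Lambda\mu[0,\Phi_0]$ is in the relative interior of $C\mathcal W$.

Choose an extreme point $w^1$ of the preimage of this point in $\mathcal W$. It has $d+l_1$ nonzero entries, where $l_1$ is the dimension of its minimal face. The map $C$ sends the direction space of that face injectively onto a subspace $L_1$ of $L$. For each of the $N-l_1$ zero entries, choose a direction that moves mass to it from a nonzero entry with the same $i$. The images of these directions positively span $L/L_1$.

A positive spanning set of a $j$-dimensional space contains one with at most $2j$ elements [8]. Select such a subset, and let $Z$ be the set of zero entries not selected. Then $|Z|\ge N-2l>n-l$.

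For $y$ supported in $Z$, take any $\tilde w$ with $\sum_u\tilde w(i,u)=(s_i/d)\sum y$. The class of $C\tilde w+By$ in $\mathbb R^n/L$ depends only on $y$, and linearly. So it vanishes for some $y\ne0$. For this $y$, choose $\tilde w$ equal to $2|y(i,u)|$ on the support of $y$, and positive at the other zero entries of $w^1$. By adding a face direction and a nonnegative combination of the selected directions, we can arrange that $C\tilde w+By=0$.

For small $t>0$ the pair $(w^1+t\tilde w,\,ty)$ has positive weights, satisfies the balance equations and has the required image. It corresponds to $\delta=\frac12\operatorname{sgn}y\neq0$, which lies on the curve. ∎

## 4. Upper bounds

We start with the usual generic projection argument (compare [17]).

LEMMA 4.1. *Let $\nu$ be a Lipschitz map from a subset of $\mathbb R^j$ into $\mathbb R^E\setminus\{0\}$. If $k>j$, there is a linear map $T:\mathbb R^E\to\mathbb R^k$ such that $T\nu$ has no zero.*

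Proof. If $T\nu(x)=0$ and the entry $\nu_y(x)$ is nonzero, then column $y$ of $T$ is a locally Lipschitz function of $x$ and the other columns. The bad maps $T$ therefore lie in finitely many locally Lipschitz images of subsets of $\mathbb R^{j+k(|E|-1)}$. These are null sets in $\mathbb R^{k|E|}$. ∎

Now fix any regular model, and let $q$ be the least positive integer with
$$q(q+1)/2\ge N+2m+2.\tag{4.1}$$
We shall add to the likelihood recursion of [5] a vector in $\mathbb R^q$ that becomes unstable when the estimate is far from the truth.

Let $G(\theta,y)=\nabla_\theta\ln p(y,\theta)$. A bar will denote the average over $y$ under $\mu[\theta_0,\Phi]$. Then $\overline G(\theta_0)=0$, and $-\overline G{}'(\theta_0)$ is the Fisher information. By regularity and compactness there are $\varrho,\kappa>0$ such that the model is defined within distance $3\varrho$ of $A$ and
$$\langle\theta-\theta_0,\overline G(\theta)\rangle\le-\kappa|\theta-\theta_0|^2\qquad\text{for }|\theta-\theta_0|\le2\varrho,\tag{4.2}$$
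for all $\theta_0\in A$ and all thick $\Phi$.

For $\theta\ne\theta_0$ in $A$, the vector
$$\nu(i,j,u)=\pi^{\theta_0}[\Phi](i)\phi_i(u)\,[p(i,j,u,\theta_0)-p(i,j,u,\theta)]$$
is nonzero by (A1). It depends on $N+2m$ real variables. By (4.1), the symmetric $q\times q$ matrices of trace zero form a space of larger dimension. Lemma 4.1 gives such matrices $T(y)$, $y\in E$, for which $\sum_y\nu(y)T(y)$ never vanishes. Put
$$R(\theta,(i,j,u))=T(i,j,u)-\sum_{j'}p(i,j',u,\theta)T(i,j',u).$$
Then $\overline R(\theta)=\sum_y\nu(y)T(y)$, and in particular $\overline R(\theta_0)=0$. A nonzero symmetric matrix of trace zero has a positive eigenvalue. By compactness, after multiplying $T$ by a large constant, we have
$$\lambda_{\max}(\overline R(\theta))\ge2q+2\qquad\text{for }\theta,\theta_0\in A,\ |\theta-\theta_0|\ge\varrho,\ \Phi\text{ thick}.\tag{4.3}$$

Cover $A$ by finitely many open balls $B_\alpha$, with centres $\theta^\alpha\in A$ and radius at most $\varrho$. Take them so small that
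$$\|R(\theta,y)-R(\theta^\alpha,y)\|\le1/2\qquad\text{for }\theta\in B_\alpha,\ y\in E.\tag{4.4}$$
Let $C_0$ bound $\|R-I\|$ on these balls, and let $\zeta_n$ be uniform on the ball of radius $C_0+2$ in $\mathbb R^q$. In the *cell* $B_\alpha\times\{|v|<1\}$ the recursion is
$$\begin{aligned}\theta_{n+1}&=\theta_n+a(n)\,G(\theta_n,Y_n),\\ v_{n+1}&=v_n+a(n)\,[(R(\theta_n,Y_n)-I)v_n+\zeta_n].\end{aligned}\tag{4.5}$$

Translate the cells in $\mathbb R^{m+q}$ so that their mutual distances exceed the largest possible step. Let $O$ be the union of the translates. The index $\alpha$ then needs no variable of its own. Let $g$ return the untranslated coordinate $\theta$ on the closure of each cell, and extend $g$ continuously. Start at any point of $O$, and at a restart draw the new point uniformly from $O$.

For the next three lemmas fix $\theta_0\in A$ and a thick SRS.

LEMMA 4.2. *Almost surely there are finitely many restarts. With positive probability $z_n$ converges to a linearly stable zero of $h$.*

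Proof. Let $z^*$ be the point $(\theta_0,0)$ of a cell with $\theta_0\in B_\alpha$. It is a zero of $h$. The Jacobian there is block diagonal with blocks $\overline G{}'(\theta_0)$ and $-I$, so $z^*$ is linearly stable. Each restart lands in the neighbourhood $\mathcal U$ of Lemma A.3 with a fixed positive probability. Every sufficiently late restart is therefore the last one with conditional probability bounded below. This proves the first claim.

When the first coordinate of $\zeta_n$ exceeds $C_0+1$, formula (4.5) increases the first coordinate of $v_n$ by at least $a(n)$. Since $\sum a(n)=\infty$, a restart after any given time has positive probability. Lemma A.3 now gives the second claim. ∎

LEMMA 4.3. *Let $|\theta^\alpha-\theta_0|<\varrho$. On the event that the recursion eventually stays in cell $\alpha$ without restarting, $(\theta_n,v_n)\to(\theta_0,0)$ a.s.*

Proof. Inequality (4.2) holds throughout $B_\alpha$, so Lemmas A.1 and A.2 give $\theta_n\to\theta_0$. Hence $\overline R(\theta_n)v_n\to0$. Apply the same lemmas to $v_n$, with mean field $-v$. ∎

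LEMMA 4.4. *Let $|\theta^\alpha-\theta_0|\ge\varrho$. The probability that the recursion eventually stays in cell $\alpha$ without restarting is zero.*

Proof. Fix $n_0\geq1$, and work on the event that $z_{n_0}$ lies in cell $\alpha$. Continue (4.5) from time $n_0$, ignoring the constraint on $v$, for as long as $\theta_n\in B_\alpha$. The sequence $\{\theta_n\}$ is then determined by $z_{n_0}$ and the chain. We must show that $\{v_n\}$ is a.s. unbounded on the event that $\theta_n$ never leaves $B_\alpha$.

Put $M=\overline R(\theta^\alpha)-I$. By (4.3), $\lambda_{\max}(M)\ge2q+1$. As $M$ has at most $q$ eigenvalues, some $\lambda\in[0,2q+1)$ is at distance at least $1$ from all of them. Let $Q=\operatorname{sgn}(M-\lambda I)$. Then $Q$ has the eigenvalue $1$, and $QM-\lambda Q\succeq I$.

Let $\widetilde M$ be any matrix with $\|\widetilde M-M\|\le2/3$, and suppose $x^TQx>0$. For $x^+=(I+t\widetilde M)x$ and all $t>0$ below a fixed constant,
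$$(x^+)^TQx^+\ge(1+2t\lambda)\,x^TQx+\big(\tfrac23t-Ct^2\big)|x|^2\ge(1+t/2)\,x^TQx.\tag{4.6}$$

Consider the homogeneous recursion
$$x_{n+1}=x_n+a(n)(M_n+\Xi_n)x_n,\tag{4.7}$$
where $M_n=\overline R(\theta_n)-I$ and $\Xi_n=R(\theta_n,Y_n)-\overline R(\theta_n)$. By Lemma A.1, the tails $W_n=\sum_{l\ge n}a(l)\Xi_l$ exist and tend to zero a.s. on our event. Put $\tilde x_n=(I+W_n)x_n$. For large $n$, direct substitution gives
$$\tilde x_{n+1}=(I+a(n)\widetilde M_n)\tilde x_n,\qquad \widetilde M_n=[M_n+W_{n+1}(M_n+\Xi_n)](I+W_n)^{-1}.$$
By (4.4), $\|\widetilde M_n-M\|\le2/3$ for large $n$. Now use (4.6) and $\sum a(n)=\infty$. For every sufficiently large $n_1$, recursion (4.7) started at time $n_1$ has an unbounded solution. Its bounded solutions then start in a proper subspace of $\mathbb R^q$.

Fix a deterministic $n_1>n_0$. Condition on the chain, on $z_{n_0}$, and on all the dither except $\zeta_{n_1-1}$. This determines the coefficients of (4.7). Changing $\zeta_{n_1-1}$ by a vector $\xi$ changes $\{v_n\}_{n\ge n_1}$ by the solution of (4.7) with initial value $a(n_1-1)\xi$. So when the above subspace is proper, the values of $\zeta_{n_1-1}$ that keep $\{v_n\}$ bounded lie in a proper affine subspace. They have conditional probability zero, because $\zeta_{n_1-1}$ has a density and is independent of the conditioning variables. A union over $n_1$ and $n_0$ completes the proof. ∎

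THEOREM 4.1. *For every regular model and every $a\in(0,1)$ there is a consistent nondegenerate estimator of dimension*
$$m+q<m+1+\sqrt{2N+4m+4}.$$
*Its state $z_n$ converges a.s. under every thick SRS.*

Proof. By Lemma 4.2 the estimator is nondegenerate and a.s. ends in one cell. By Lemma 4.4 that cell has $|\theta^\alpha-\theta_0|<\varrho$, and Lemma 4.3 gives convergence. The inequality follows from the minimality of $q$. ∎

COROLLARY 4.1. *Fix $d,r\ge2$ and $a\in(0,1)$. The least dimension of a consistent nondegenerate estimator, maximized over regular models with $m=1$, lies between $k_0$ and $k_0+3$. In particular it equals $\sqrt{2d(r-1)}+O(1)$.*

Proof. The lower bound is Theorem 3.1. For the upper bound,
$$(k_0+2)(k_0+3)/2=k_0(k_0+3)/2+k_0+3\ge N+4,$$
so that $q\le k_0+2$ in (4.1). ∎

With a number of variables linear in $N$, one can dispense with regularity, restarts and stationarity.

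THEOREM 4.2. *Every model has a trap-free nondegenerate estimator of dimension $2N+2m+1$, without dither or restarts, for which $g(z_n)\to\theta_0$ a.s. under every thick strategy, stationary or not.*

Proof. For $\theta\ne\theta'$ and thick $\Phi,\Phi'$, the difference $\mu[\theta,\Phi]-\mu[\theta',\Phi']$ is nonzero by (A1). Lemma 4.1 gives $T:\mathbb R^E\to\mathbb R^{2N+2m+1}$ that annihilates none of these differences. So the formula $g(T\mu[\theta,\Phi])=\theta$ defines a map, which is continuous by compactness. Extend it continuously to the whole space, with values in $A$.

Let $e_y$ be the coordinate vectors of $\mathbb R^E$, and put $H(z,y)=Te_y-z$. Then $h_\mu(z)=T\mu-z$ has a unique zero, which is linearly stable and gives the true parameter. Start at $z_0=T\nu_0$ for a probability vector $\nu_0$. Then $z_n=T\nu_n$, where
$$\nu_{n+1}=\nu_n+a(n)(e_{Y_n}-\nu_n).$$

Write the conditions (2.1) for $\theta=\theta_0$ as finitely many inequalities $\sum_yf(y)\mu(y)\ge0$. For each of them, $f(Y_n)$ is the sum of a nonnegative term and a term $\epsilon_n$ for which $\sum a(n)\epsilon_n$ converges a.s. Indeed, for the first two conditions $\epsilon_n$ is a bounded martingale difference. For the third, $\epsilon_n=\pm(I\{X_n=j\}-I\{X_{n+1}=j\})$ has bounded partial sums.

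Hence $\liminf_n\sum_yf(y)\nu_n(y)\ge0$ a.s., and every limit point of $\{\nu_n\}$ satisfies (2.1). It follows that $g(z_n)\to\theta_0$. Under an SRS, Lemmas A.1 and A.2 also give $z_n\to T\mu[\theta_0,\Phi]$. ∎

The analysis of the control in [5, Section 4] uses the estimator only through its a.s. convergence. For finite action sets, the $\varepsilon$-optimality theorem of [5] therefore holds without its hypotheses (A2) and (A3), once the estimator of Theorem 4.2 is substituted.

We close with the limits of these results. They count the real variables that are updated, and do not bound the time spent before the last restart. The lower bounds concern estimators that, like Borkar's, are not told the strategy. They do not exclude a smaller closed-loop scheme that exploits knowledge of its own control law. Finally, Theorem 4.1 covers stationary strategies only. If consistency is demanded under all thick strategies, the worst-case dimension of a nondegenerate estimator for $m=1$ lies between $k_0$ and $2N+3$, and we do not know its order.

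## Appendix

The following facts are standard; see [1] for the use of the Poisson equation and [6] for lock-in estimates, as well as the text [4]. Fix $\theta_0$ and an SRS with positive action probabilities. Then $\{Y_n\}$ is an irreducible chain on $E$, whose kernel we denote by $P$. Let $\mathcal F_n$ be the history up to and including $z_n$, which contains $Y_l$ and $\zeta_l$ for $l<n$.

LEMMA A.1. *Let $f(\cdot,y)$ be Lipschitz on a compact set $B$ for each $y$. Let $\{x_n\}$ be adapted, and let $\sigma\ge n_0\ge1$ be a stopping time such that $x_n\in B$ and $|x_{n+1}-x_n|\le C_1a(n)$ for $n_0\le n<\sigma$. Then the series*
$$W_l=\sum_{l\le n<\sigma}a(n)[f(x_n,Y_n)-\overline f(x_n)]$$
*converge a.s., and*
$$\mathbb E\Big[\sup_{l\ge n_0}|W_l|^2\,\Big|\,\mathcal F_{n_0}\Big]\le C\sum_{n\ge n_0}a(n)^2,$$
*with $C$ independent of $n_0$. The same holds with $\zeta_n$ added inside the brackets.*

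Proof. The Poisson equation $f-\overline f=F-PF$ has a solution $F(x,y)$ that is bounded and Lipschitz in $x$. The $n$th bracket equals
$$[F(x_n,Y_n)-PF(x_n,Y_{n-1})]+[PF(x_n,Y_{n-1})-PF(x_n,Y_n)].$$
The first part is a bounded martingale difference, as is $\zeta_n$. These are handled by Doob's inequality and martingale convergence. For the second part, sum by parts and use that $a(n)$ decreases. Its weighted sum over any block of indices starting at $l$ is at most $C(a(l)+\sum_{n\ge l}a(n)^2)$ in norm. ∎

LEMMA A.2. *Let $h$ be bounded on a bounded set $B$, and suppose that $\langle z-z^*,h(z)\rangle\le-\kappa|z-z^*|^2$ on $B$, for some $\kappa>0$ and some inner product with norm $|\cdot|$. Suppose $z_n\in B$, $|W_n|\le1$, $|\epsilon_n|\le1$ and*
$$z_{n+1}=z_n+a(n)[h(z_n)+\epsilon_n]+W_n-W_{n+1}.$$
*Then $e_n=z_n+W_n-z^*$ satisfies*
$$|e_{n+1}|^2\le(1-2\kappa a(n))|e_n|^2+Ca(n)\big(|W_n|+|\epsilon_n|+a(n)\big).\tag{A.1}$$
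*If the hypotheses hold for all large $n$ and $W_n,\epsilon_n\to0$, then $z_n\to z^*$.*

Proof. Square the identity $e_{n+1}=e_n+a(n)[h(z_n)+\epsilon_n]$, and use $\langle e_n,h(z_n)\rangle\le-\kappa|e_n|^2+C|W_n|$. Convergence follows from (A.1) and $\sum a(n)=\infty$. ∎

LEMMA A.3. *Let $z^*\in O$ be a linearly stable zero of $h$. There are a neighbourhood $\mathcal U\subset O$ of $z^*$ and an integer $n_1$ with the following property. For $n\ge n_1$, on the event $z_n\in\mathcal U$, the conditional probability given $\mathcal F_n$ that no further restart occurs and $z_l\to z^*$ is at least $1/2$.*

Proof. Use the inner product given by Lyapunov's theorem for $h'(z^*)$. The hypothesis of Lemma A.2 then holds on a closed ball $B\subset O$ with centre $z^*$ and some radius $b\le1$. Let $\mathcal U$ be the concentric open ball of radius $b/4$, and let $\sigma$ be the first exit time from $B$ after $n$. For large $n$, no step taken from $B$ causes a restart.

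Apply Lemma A.1 to $H$ and the dither. Given $\varepsilon>0$, for large $n$ the event $\sup_{l\ge n}|W_l|\le\varepsilon$ has conditional probability at least $1/2$. Choose $\varepsilon\le b/4$ small and $n_1$ large, so that in addition $2\kappa a(n_1)\le1$ and $C(\varepsilon+a(n_1))\le2\kappa(b/2)^2$.

On this event, induction using (A.1) gives $|e_l|\le b/2$, and hence $|z_l-z^*|\le3b/4$, for all finite $l$ with $n\le l\le\sigma$. Therefore $\sigma=\infty$, and Lemma A.2 gives $z_l\to z^*$. ∎
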